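# An exact limit on the confidence of bounded regions for linear regression with exchangeable noise and generic regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed-Sums (SPS) builds distribution-free confidence regions for $d$ regression parameters from $n>d$ observations, but the regions can be unbounded. We determine the highest confidence that is compatible with guaranteed boundedness when the noise is exchangeable. For almost every regressor matrix, and for almost every input of a finite impulse response model, it is $1-d!/n!$. If the noise is also invariant under sign changes of its individual terms, the highest confidence of a translation-equivariant method is $1-2^{d-n}(d-1)!/n!$. No choice of regressors does better, and both values are attained by SPS-type algorithms that permute the prediction errors. For example, with generic regressors and i.i.d. symmetric noise, four observations give a bounded region of confidence $23/24$ for three parameters. Requiring validity only for i.i.d. noise in either class lowers the optimal error probability by a factor of at most $e^{n-d+1}$.

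*Key words:* System identification; finite-sample confidence regions; permutation tests; lower bounds.

## 1 Introduction

Let $n$ scalar outputs be generated according to

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,\dots,n,$$

with known deterministic regressors $\varphi_t\in\mathbb R^d$ and an unknown parameter $\theta^*$. In vector form, $Y=\Phi\theta^*+N$. We assume that $n>d\ge1$ and that $\Phi$ has rank $d$. Its column space is denoted by $V$, and the orthogonal projection onto $V$ by $P$. In a finite impulse response (FIR) model, $\varphi_t=[U_{t-1},\dots,U_{t-d}]^\top$ for an input sequence $\{U_t\}$.

The SPS algorithm [3] compares the prediction errors $\varepsilon(\theta)=Y-\Phi\theta$ with perturbed copies of them. Following [8], we allow a general group of perturbations. Fix integers $1\le q<m$, a finite group $G$ of orthogonal matrices, and elements $g_0=I,g_1,\dots,g_{m-1}$ of $G$. Sort the values

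$$v_i(\theta)\triangleq\|Pg_i\,\varepsilon(\theta)\|,\qquad i=0,\dots,m-1,$$

breaking ties by an independent, uniformly random ordering of the indices. The region $\widehat\Theta_n$ consists of the $\theta$ for which at least $q$ values are ranked above $v_0(\theta)$.

In the *sampled* version, $g_1,\dots,g_{m-1}$ are independent uniform draws from $G$. In the *complete* version, $m=|G|$ and every element is used once. Standard SPS is the sampled version for the diagonal sign matrices. We will study two other groups:

- $\mathcal G^{\rm p}$, the $n!$ permutation matrices;
- $\mathcal G^{\pm}$, the $2^nn!$ signed permutation matrices.

The noise is *$G$-invariant* if $gN$ is distributed as $N$ for every $g\in G$. Thus $\mathcal G^{\rm p}$-invariance is exchangeability, which holds for i.i.d. noise. Noise that is i.i.d. and symmetric about zero is $\mathcal G^\pm$-invariant.

### 1.1 Problem statement and contribution

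Carè [2] showed that, for a sign perturbation, the Hessian of $v_0^2-v_i^2$ is positive definite exactly when the perturbed regressors and the unperturbed regressors each span $\mathbb R^d$. Assuming that any $d$ regressors are linearly independent (*complete excitation*), he derived two Block SPS algorithms whose regions are always bounded. Their confidence is at most $1-2^{1-\lfloor n/d\rfloor}$. We ask how much confidence *any* method can offer together with this guarantee.

If the noise terms are independent and symmetric but may have different laws, as in [2], a translation-equivariant method cannot exceed $1-2^{d-n}$ (Section 4.1). Much more is possible when they share one law. Our main result is that the smallest error probability of a bounded region is

$$\alpha^{\rm p}=\frac{d!}{n!}\quad\text{for }\mathcal G^{\rm p}\text{-invariant noise},\qquad \alpha^{\pm}=2^{d-n}\frac{(d-1)!}{n!}\quad\text{for }\mathcal G^{\pm}\text{-invariant noise}.\tag{1}$$

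The first value is optimal among all methods, the second among translation-equivariant ones. Both are lower bounds for every $\Phi$. They are attained for almost every $\Phi$ and for almost every FIR input.

In the example of [2], where $n=10$ and $d=3$, the error probability falls from $1/4$ for Block SPS to $\alpha^\pm\approx4.3\cdot10^{-9}$. The table gives the sample size needed for an always bounded 95% region with generic regressors.

| $d$ | Block SPS [2] | Any equivariant method under the noise assumptions of [2] | $\mathcal G^{\rm p}$ | $\mathcal G^\pm$ |
|---|---|---|---|---|
| 3 | 18 | at least 8 | 5 | 4 |
| 10 | 60 | at least 15 | 12 | 11 |
| 20 | 120 | at least 25 | 21 | 21 |

The perturbations themselves are classical [6]. Permutations were brought into the SPS framework in [8] and studied further in [11], and they are combined with sign changes in [14]. However, the boundedness conditions of [2,8] examine one perturbation at a time. They require $V\cap g_i^{-1}V=\{0\}$, which is impossible when $n<2d$. The finite-sample permutation tests of [9] and [13], designed for a coefficient in the presence of nuisance parameters, need about $d/\alpha$ and $2d$ observations, respectively, at level $\alpha$.

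The core of our proof is to count the perturbations that can map a single nonzero vector into $V$. The closest result we know comes from unlabeled sensing: Tsakiris et al. [12] proved that a generic unstructured $V$ contains at most $d!$ distinct rearrangements of a vector. Here the permutations themselves must be counted. This is a stronger requirement for vectors with repeated entries, and such vectors attain the maximum. We also need to cover sign changes, and FIR matrices, which form a null set among all matrices. Unique recovery for the latter, with $n\ge 2d$, is studied in [7].

Section 2 reduces the problem to this count and Section 3 solves it. Section 4 treats independent noise, the sampled version and the size of the regions.

## 2 Technical preliminaries

The following property is standard [3,6,8].

**Fact 1.** *If the noise is $G$-invariant, both versions satisfy $\mathbb P\{\theta^*\in\widehat\Theta_n\}=1-q/m$.*

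To see why, replace $N$ by $hN$, with $h$ independent and uniform on $G$, and condition on $N$. In the sampled version, the $v_i(\theta^*)$ become i.i.d. In the complete version, they are a rearrangement of a fixed list, from which $v_0(\theta^*)$ is drawn uniformly. In both cases the rank of $v_0(\theta^*)$ is uniform.

Boundedness is governed by the number

$$\mu(G,\Phi)\triangleq\max_{x\ne0}\,\bigl|\{g\in G:\ gx\in V\}\bigr|.$$

**Lemma 1.** *If $\widehat\Theta_n$ is unbounded for some $Y$, then there is a nonzero $x\in V$ such that $g_ix\in V$ for at least $q$ indices $i\ge1$. In particular, the complete version is bounded for every $Y$ when $q\ge\mu(G,\Phi)$.*

*Proof.* Take $\theta_l\in\widehat\Theta_n$ with $\|\theta_l\|\to\infty$. Along a subsequence, the same $q$ indices $i\ge1$ satisfy $v_i(\theta_l)\ge v_0(\theta_l)$, and $\varepsilon(\theta_l)/\|\varepsilon(\theta_l)\|$ converges to a unit vector $x\in V$. For these indices $\|Pg_ix\|\ge\|Px\|=1$, so $g_ix\in V$. In the complete version, counting $g_0$ as well gives $\mu\ge q+1$. □

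For the converse, a *method* is any rule that, for the given $\Phi$, maps $Y$ to a set $\Theta(Y)\subseteq\mathbb R^d$. It may use an independent random seed. We assume that inclusion of a given point and boundedness are measurable events. The method is *(translation) equivariant* if $\Theta(Y+\Phi a)=\Theta(Y)+a$ for all $a$. The algorithms of Section 1 and those of [2] are equivariant.

Throughout, $\zeta$ denotes a standard Gaussian vector in $\mathbb R^n$. The next argument is in the spirit of the impossibility results of [4,5].

**Lemma 2.** *Let $\xi$ be a random vector with finitely many values, independent of $\zeta$. Suppose that a method has confidence at least $1-\alpha$ for every $\theta^*$ and every noise $\lambda\xi+\zeta$, $\lambda>0$. Fix $\theta_0$, and let $\beta$ be the probability that $\Theta(\Phi\theta_0+\zeta)$ is bounded. Then*

$$\alpha\ge\beta\,\mathbb P\{\xi=x\}\quad\text{for every }x\in V\setminus\{0\}.$$

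*If the method is equivariant, then $\alpha\ge\beta\,\mathbb P\{\xi\in V\setminus\{0\}\}$.*

*Proof.* Put $Y_0=\Phi\theta_0+\zeta$. For $a\neq0$, Fatou's lemma gives

$$\liminf_{\lambda\to\infty}\mathbb P\{\theta_0-\lambda a\notin\Theta(Y_0)\}\ge\beta.\tag{2}$$

Write $x=\Phi a$ and choose $\theta^*=\theta_0-\lambda a$. On the event $\{\xi=x\}$ the output is $Y_0$, so the first claim follows from (2) and independence.

For an equivariant method, choose $\theta^*=\theta_0$. On $\{\xi=\Phi a\}$ the region is $\Theta(Y_0)+\lambda a$, which misses $\theta_0$ exactly when the event in (2) occurs. Sum over the values of $\xi$ in $V\setminus\{0\}$. □

Take $\xi=gx$, where $g$ is uniform on $G$ and $x$ attains the maximum defining $\mu$. The two lemmas then show that $\mu/|G|$ is the smallest error probability of an always bounded equivariant method under $G$-invariant noise. It remains to compute $\mu$.

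## 3 The exact limit

Define

$$M_d\triangleq\begin{cases}d!&\text{if }G=\mathcal G^{\rm p},\\ 2^d(d-1)!&\text{if }G=\mathcal G^{\pm}.\end{cases}$$

Note that $M_d$ does not depend on $n$.

**Theorem 1.** *Let $n>d\ge1$ and let $G$ be $\mathcal G^{\rm p}$ or $\mathcal G^\pm$. Every $\Phi$ of rank $d$ satisfies $\mu(G,\Phi)\ge M_d$. Equality holds for Lebesgue-almost every $\Phi\in\mathbb R^{n\times d}$ and, in the FIR model, for Lebesgue-almost every input sequence.*

*Proof.* **Step 1: the lower bound.** Any $d-1$ homogeneous linear equations have a nonzero solution in $V$. Hence $V$ contains a nonzero $x^{\rm p}$ whose first $d$ entries are equal, and a nonzero $x^\pm$ whose first $d-1$ entries vanish.

At least $d!$ permutations fix $x^{\rm p}$. At least $2^{d-1}(d-1)!$ signed permutations fix $x^\pm$, and their negatives map it to $-x^\pm$. Thus $\mu\ge M_d$.

**Step 2: generic inputs.** After reversing its columns and relabelling the input, an FIR regressor matrix becomes

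$$H_{n,d}(u)\triangleq[u_{t+j-1}]_{1\le t\le n,\ 1\le j\le d}.$$

Let $V_{n,d}(u)$ be its column space. Call $u$ *generic* if no nonzero polynomial with integer coefficients vanishes at $u$. Almost every $u$ is generic. Initial segments and reversals of generic sequences are generic.

If $p$ is a polynomial of degree $d-1$, the shifts $p(t),\dots,p(t+d-1)$ form a basis of the polynomials of degree less than $d$, as one sees by taking successive differences. Therefore, for $w_t=p(t)$, any $d$ rows of $H_{n,d}(w)$ are independent. Every $d\times d$ minor is thus a nonzero polynomial in the input. It follows that, for generic $u$,

$$\text{every nonzero vector in }V_{n,d}(u)\text{ has at most }d-1\text{ zero entries.}\tag{3}$$

Fix a generic $u$ and a vector $x\ne0$, and put

$$T=\{g\in G:gx\in V_{n,d}(u)\},\qquad Z=\{i:x_i=0\}.$$

We prove $|T|\le M_d$ by induction on $n$, for all $d<n$ at once. We may assume $T\neq\emptyset$, so that $|Z|\le d-1$ by (3).

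Suppose first that $d=1$, which includes the base case $n=2$. If $g,h\in T$, then $gx$ and $hx$ are multiples of $u$ with equal norms, so $gh^{-1}u=\pm u$. The entries of $u$ are nonzero and have distinct absolute values. Hence $g=\pm h$, and $|T|\le M_1$. From now on, $d\ge2$.

**Step 3: changing the input.** For an arbitrary input $w$, consider the homogeneous linear system

$$gy=H_{n,d}(w)\theta_g\quad(g\in T),\qquad y_i=0\quad(i\in Z),\tag{4}$$

in the unknowns $y$ and $\{\theta_g\}$. It has a nonzero solution when $w=u$. This property is expressed by the vanishing of minors that are integer polynomials in $w$. Since $u$ is generic, the minors vanish identically, and (4) has a nonzero solution for *every* $w$.

Whenever $H_{n,d}(w)$ has rank $d$, such a solution has $y\ne0$, and we can normalise it so that $\|y\|=1$. We will use two choices of $w$.

Let $e_i$ be the $i$-th unit vector, and split $T$ according to which coordinate is sent to the last position:

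$$T_i=\{g\in T:ge_i=\pm e_n\},\qquad A=\{i:T_i\ne\emptyset\}.$$

*First choice.* Let $p(t)=\prod_{j=0}^{d-2}(t-n-j)$. Set $w_t=p(t)$ for $t\le n+d-2$ and $w_{n+d-1}=0$. The last row of $H_{n,d}(w)$ is zero, and any $d$ of its other $n-1$ rows are independent. Every nonzero vector in $V_{n,d}(w)$ therefore ends in zero and has at least $n-d$ nonzero entries. So the solution $y$ has at least $n-d$ nonzero entries and vanishes on $A$. This gives

$$|A|\le d.\tag{5}$$

*Second choice.* Let $w$ agree with $u$, except that $w_{n+d-1}=\lambda\to\infty$. This entry appears only in the bottom right corner of $H_{n,d}(w)$. After division of the last column by $\lambda$, the matrix converges to $[H_{n,d-1}(u),\,e_n]$. The limit has rank $d$ and column space $V'\times\mathbb R$, where $V'=V_{n-1,d-1}(u)$. Taking a convergent subsequence of the unit solutions, we obtain a vector $y$ such that

$$y\ne0,\qquad y_i=0\ \ (i\in Z),\qquad gy\in V'\times\mathbb R\ \ (g\in T).\tag{6}$$

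In the next step, $y$ always denotes this vector.

**Step 4: the induction.** Let $T_i'$ be the set of matrices obtained from those in $T_i$ by deleting row $n$ and column $i$. A superscript $(i)$ denotes deletion of the $i$-th entry of a vector.

Two distinct elements of $T_i$ with the same image in $T_i'$ differ only in the sign of entry $(n,i)$. Applying their difference to $x$ gives $x_ie_n\in V_{n,d}(u)$, so $x_i=0$ by (3). Hence

$$|T_i|\le c_i|T_i'|,\qquad c_i\triangleq\begin{cases}2&\text{if }G=\mathcal G^\pm\text{ and }i\in Z,\\1&\text{otherwise.}\end{cases}\tag{7}$$

By (6), $g'y^{(i)}\in V'$ for every $g'\in T_i'$. The induction hypothesis gives

$$|T_i'|\le M_{d-1}\quad\text{whenever }y^{(i)}\ne0.\tag{8}$$

Moreover, (3) applied to $V'$ shows that

$$\text{if }i\in A\text{ and }y^{(i)}\neq0,\text{ then }y^{(i)}\text{ has at most }d-2\text{ zero entries.}\tag{9}$$

*Case 1: $|A|\ge2$.* Suppose that $y$ were a multiple of some $e_j$. For $i\in A\setminus\{j\}$, the nonzero vector $y^{(i)}$ would have $n-2\ge d-1$ zeros, contradicting (9). Thus $y^{(i)}\ne0$ for every $i$, and (7) and (8) give

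$$|T|\le M_{d-1}\sum_{i\in A}c_i.$$

For $\mathcal G^{\rm p}$, the sum is at most $d$ by (5), so $|T|\le d!$.

For $\mathcal G^\pm$ we have $M_d=2(d-1)M_{d-1}$, so we must bound the sum by $2(d-1)$.

- If $|Z|\le d-2$, the sum is at most $|A|+|Z|\le2d-2$.
- If $|Z|=d-1$, then $y^{(i)}$ has at least $d-1$ zeros for every $i\notin Z$. By (9), $A\subseteq Z$, and the sum is at most $2|Z|=2d-2$.

*Case 2: $A=\{i\}$.* Reversing the order of the coordinates maps $V_{n,d}(u)$ to the space of the reversed input, which is again generic. If the nonzero entry of the first row is not in the same column for all $g\in T$, Case 1 applies after this reversal. We may therefore assume that this column is fixed. Three possibilities remain.

- If $i\in Z$, then $y_i=0$, so $y^{(i)}\ne0$. By (7) and (8), $|T|\le c_iM_{d-1}\le M_d$.
- If $i\notin Z$ and $n\ge d+2$, then $|T|=|T_i'|$. The vector $x^{(i)}$ is nonzero by (3), and every element of $T_i'$ maps it into $V_{n-1,d}(u)$. By induction, $|T|\le M_d$.
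- If $i\notin Z$ and $n=d+1$, then again $|T|=|T_i'|$. Now $T_i'$ consists of $d\times d$ matrices whose first row has its nonzero entry in a prescribed column. There are $(d-1)!$ such permutation matrices and $2^d(d-1)!$ such signed ones, so $|T|\le M_d$.

This completes the induction and proves the FIR statement.

**Step 5: unstructured regressors.** Let $S\subseteq G$ have more than $M_d$ elements. By what we have proved, the system $gy=\Phi\theta_g$, $g\in S$, has only the zero solution when $\Phi=H_{n,d}(u)$ with $u$ generic. One of its minors of order equal to the number of unknowns is therefore a nonzero polynomial in the entries of $\Phi$. There are finitely many sets $S$, and outside the zero sets of these polynomials we have $\mu(G,\Phi)\le M_d$. □

We can now state the confidence limit.

**Theorem 2.** *Let $n>d\ge1$, let $G$ be $\mathcal G^{\rm p}$ or $\mathcal G^\pm$, and let $\alpha^*=M_d/|G|$ be the corresponding value in (1).*

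*(i) For almost every $\Phi$, and for almost every FIR input, the complete version with $q=M_d$ is bounded for every $Y$. Its confidence is exactly $1-\alpha^*$ under every $G$-invariant noise.*

*(ii) Let $\Phi$ be any matrix of rank $d$. Consider a method with confidence at least $1-\alpha$ for every $\theta^*$ and every $G$-invariant noise that has a density. If $G=\mathcal G^\pm$, assume that the method is equivariant. Then, under standard Gaussian noise and for every $\theta^*$,*

$$\mathbb P\{\Theta(Y)\text{ is bounded}\}\le\alpha/\alpha^*.\tag{10}$$

*For $G=\mathcal G^\pm$ without equivariance, (10) holds with $2\alpha/\alpha^*$ on the right.*

*Proof.* Part (i) combines Fact 1, Lemma 1 and Theorem 1.

For (ii), let $g$ be uniform on $G$, and apply Lemma 2 with $\xi=gx^{\rm p}$ or $\xi=gx^\pm$, using the vectors of Step 1. The noise $\lambda\xi+\zeta$ is $G$-invariant and has a density. In the first case, $\mathbb P\{\xi=x^{\rm p}\}\ge\alpha^*$. In the second, each of the values $x^\pm$ and $-x^\pm$ has probability at least $\alpha^*/2$. □

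Genericity is needed only for boundedness in (i), since Fact 1 holds for all regressors. It cannot be replaced by complete excitation. For $n=d+1$, the space $V=\{v:\sum_tv_t=0\}$ comes from completely exciting regressors, yet half of all signed permutations map $e_1-e_2$ into it. Models with a constant regressor are also outside the scope of (i), and for them $\mu(\mathcal G^{\rm p},\Phi)=n!$.

## 4 Some implications

### 4.1 On independent noise

The noise used in the proof of Theorem 2(ii) has dependent components. Suppose that validity is required only for i.i.d. noise with a density (case $\mathcal G^{\rm p}$), or for i.i.d. symmetric noise with a density (case $\mathcal G^\pm$). Then Theorem 2(ii) remains true with $\alpha^*$ replaced, respectively, by

$$\frac{d^d}{n^n}\ge e^{-(n-d)}\alpha^{\rm p}\qquad\text{and}\qquad 2^{d-n}\frac{(d-1)^{d-1}}{n^n}\ge e^{-(n-d+1)}\alpha^\pm,\tag{11}$$

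where $0^0=1$.

*Proof.* In the first case, draw each $\xi_t$ independently and uniformly from the list of the $n$ entries of $x^{\rm p}$. Then $\mathbb P\{\xi=x^{\rm p}\}\ge(d/n)^dn^{-(n-d)}$.

In the second case, draw from the entries of $x^\pm$ and attach independent random signs. Each of the values $x^\pm$ and $-x^\pm$ has probability at least $((d-1)/n)^{d-1}(2n)^{-(n-d+1)}$.

In both cases $\lambda\xi+\zeta$ belongs to the required class, and Lemma 2 applies. The inequalities in (11) hold because $a_j=j^j/j!$ satisfies $a_{j+1}\le e\,a_j$. □

We do not determine the exact constant for i.i.d. noise. For fixed $n-d$, however, (11) matches Theorem 2(i) up to a factor independent of $d$. For instance, take $n=d+1$, generic regressors and i.i.d. symmetric noise. The optimal error probability of a bounded equivariant method then lies between $1/(2e^2d(d+1))$ and $1/(2d(d+1))$.

The gain over sign perturbations depends on the noise terms having a common law. Let $\xi$ be obtained from $x^\pm$ by independent random sign changes. Then $\lambda\xi+\zeta$ has independent symmetric components, and $\xi\in\{x^\pm,-x^\pm\}$ with probability at least $2^{d-n}$. By Lemma 2, an equivariant method that is valid under the noise assumptions of [2] is bounded with probability at most $2^{n-d}\alpha$, even if the actual noise is Gaussian. With $n=d+1$, an always bounded region of this kind has confidence at most $1/2$.

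### 4.2 On choosing $q$ and $m$ in the sampled version

Enumerating $G$ is practical only for small $n$. For the sampled version with $q\ge d$, and with $\rho=\mu(G,\Phi)/|G|$, we have

$$\mathbb P\{\widehat\Theta_n\text{ is unbounded for some }Y\}\le\binom{m-1}{d-1}\sum_{j=q-d+1}^{m-d}\binom{m-d}{j}\rho^j(1-\rho)^{m-d-j}.\tag{12}$$

For generic regressors, $\rho=\alpha^*$. Unlike inequality (5) of [2], this bound remains informative when $n<2d$. Its proof is a compression argument of the kind used in [1].

*Proof.* For $J\subseteq\{1,\dots,m-1\}$, let $W_J=V\cap\bigcap_{i\in J}g_i^{-1}V$. By Lemma 1, unboundedness implies $W_L\ne\{0\}$ for some set $L$ of $q$ indices. When these subspaces are intersected one at a time, the dimension drops at most $d-1$ times. Hence $W_J=W_L$ for some $J\subseteq L$ with $|J|=d-1$.

Now fix a set $J$ of this size and condition on $\{g_i\}_{i\in J}$. If $W_J\ne\{0\}$, select a nonzero $x_J\in W_J$ by a fixed rule. The other $m-d$ matrices map $x_J$ into $V$ independently, each with probability at most $\rho$. For the set $J$ found above, at least $q-d+1$ of them do so. A union bound over $J$ gives (12). □

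For $\mathcal G^\pm$ and generic regressors, Chernoff's inequality bounds the right-hand side of (12) by $10^{-30}$ in both of the following settings:

- $d=3$, $n=4$, $(q,m)=(100,500)$;
- $d=10$, $n=11$, $(q,m)=(100,2000)$.

For the first choice of $d$, $q$ and $m$, the bound reported in [2] for sign perturbations is $3\cdot10^{-9}$ with $n=10$.

### 4.3 On the size of the regions

A bounded region could still be far larger than the one available to a user who knows that the noise is Gaussian. For Gaussian regressors, a fixed confidence level and large $n$, this does not happen, even when $n=d+1$.

Let $b$ be the upper tail function of the $\mathrm{Beta}(d/2,(n-d)/2)$ distribution. For $Y\notin V$, put

$$\mathcal E_\alpha\triangleq\Bigl\{\theta:\ b\bigl(\|P\varepsilon(\theta)\|^2/\|\varepsilon(\theta)\|^2\bigr)\ge\alpha\Bigr\}.$$

For $0<\alpha<1$, this is the classical $F$-ellipsoid of confidence $1-\alpha$.

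**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $n>d\ge1$, let the $\varphi_t$ be i.i.d. zero-mean Gaussian vectors with nonsingular covariance, and put $\eta=Cn^{-1/13}$. With probability at least $1-C/n$ over the regressors, the complete version with $G=\mathcal G^\pm$ satisfies*

$$\mathcal E_{q/m+\eta}\subseteq\widehat\Theta_n\subseteq\mathcal E_{q/m-\eta}$$

*simultaneously for all $q$ and all $Y\notin V$.*

The proof is in Appendix A. The exponent is not optimised, and the proposition gives no size guarantee at the extreme level $\alpha^\pm$.

## 5 Conclusions

The guarantee of boundedness sought in [2] limits the confidence that any method can offer. For exchangeable noise and generic regressors, including generic FIR inputs, we have found this limit exactly. We have also found it for equivariant methods when sign invariance is added. Both limits are attained by ranking perturbed sums. In particular, with generic regressors and i.i.d. symmetric noise, $d+1$ observations give a bounded region of confidence at least $1-\alpha$ as soon as $2d(d+1)\ge1/\alpha$.

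## A Proof of Proposition 1

All implicit constants are absolute. By enlarging $C$, we may assume that $n$ is large. We use the following concentration inequality [10, Theorem 5.17]. If $O$ is uniform on $SO(n)$, $n\ge3$, and $f$ is $L$-Lipschitz in the Frobenius norm, then

$$\mathbb P\{|f(O)-\mathbb Ef(O)|>t\}\le2e^{-cnt^2/L^2}\tag{13}$$

for an absolute constant $c>0$.

Choose $Q\in\{P,I-P\}$ with rank $h\le n/2$. The law of $V$ is rotation invariant, so we can write $Q=O^\top Q_0O$, with $Q_0$ a fixed projection and $O$ uniform on $SO(n)$.

For a unit vector $x$, let $\nu_x$ be the law of $\sqrt n\|Q_0Ogx\|$ given $O$, with $g$ uniform on $\mathcal G^\pm$. Its average over $O$ is the law $\nu$ of $\sqrt n\,r$, where $r\ge 0$ and $r^2\sim\mathrm{Beta}(h/2,(n-h)/2)$. We show that, with high probability, $\nu_x$ is close to $\nu$ for all $x$ at once.

*Mass of short intervals.* Write $r=X/\sqrt{X^2+X'^2}$, where $X$ and $X'$ are independent chi variables with $h$ and $n-h$ degrees of freedom. Chi densities are bounded by an absolute constant. Given $X'$, we have $dX/dr=X'(1-r^2)^{-3/2}\le8X'$ on $\{r^2\le3/4\}$. Since $\mathbb EX'\le\sqrt n$, the density of $\sqrt n\,r$ is $O(1)$ on this range.

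The variable $r^2$ has mean at most $1/2$ and variance at most $1/(2n)$, so $\mathbb P\{r^2>3/4\}\le8/n$. Hence every interval of length $\ell$ has $\nu$-mass $O(\ell+1/n)$.

*A fixed vector.* Let $\delta=n^{-1/13}$. For integer $j$, define

$$f_j(s)=\min\{1,\max\{0,s/\delta-j\}\},\qquad\Psi_{j,x}(O)=\int f_j\,d\nu_x.$$

Only $O(\sqrt n/\delta)$ of the $f_j$ are nonconstant on $[0,\sqrt n]$. Because $\mathbb E_g[gxx^\top g^\top]=I/n$,

$$|\Psi_{j,x}(O)-\Psi_{j,x}(O')|\le\frac{\sqrt n}{\delta}\Bigl(\mathbb E_g\|(O-O')gx\|^2\Bigr)^{1/2}=\frac{\|O-O'\|_F}{\delta}.$$

By (13), $|\Psi_{j,x}-\int f_j\,d\nu|\le\delta$ except with probability $2\exp(-cn^{9/13})$.

*All vectors.* Since $\nu_{gx}=\nu_x$, it suffices to consider $x_1\ge\dots\ge x_n\ge0$. Put $\gamma=\delta^2/\sqrt n$. Partition $[0,1]$ into $[0,\gamma/\sqrt n]$ and $O(\gamma^{-1}\ln n)$ intervals whose endpoints have ratio at most $1+\gamma$. Classify the sorted unit vectors by the number of entries in each interval. There are at most $\exp(O(n^{17/26}\ln^2n))$ classes.

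Two vectors in the same class satisfy $|x_t-x_t'|\le\max\{\gamma/\sqrt n,\gamma x_t\}$ for every $t$. Thus $\|x-x'\|\le2\gamma$, and $|\Psi_{j,x}-\Psi_{j,x'}|\le2\delta$.

Take a union bound over $j$ and over one representative of each class. Since $17/26<9/13$, with probability at least $1-1/n$ we have

$$\sup_{j,x}\Bigl|\int f_j\,d\nu_x-\int f_j\,d\nu\Bigr|\le3\delta.$$

The indicator of an upper half-line, open or closed, lies between two of the $f_j$ that differ only on an interval of length $3\delta$. On the event above, $\nu_x$ and $\nu$ therefore differ by $O(\delta)\le\eta$ on every half-line, for every unit $x$.

*The inclusions.* For $Y\notin V$ and any $\theta$, take $x=\varepsilon(\theta)/\|\varepsilon(\theta)\|$. Consider the fraction of indices $i$ with $v_i(\theta)>v_0(\theta)$ and the fraction with $v_i(\theta)\ge v_0(\theta)$. Each is the $\nu_x$-mass of a half-line, so each is within $\eta$ of $b(\|Px\|^2)$.

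If $\theta\in\mathcal E_{q/m+\eta}$, the first fraction is at least $q/m$, and so $\theta\in\widehat\Theta_n$. If $\theta\in\widehat\Theta_n$, the second fraction is at least $q/m$, and so $\theta\in\mathcal E_{q/m-\eta}$. □
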